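\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}

\title{The Topology of Orthogonal and\\ Restricted-Orientation Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\OO$ be a set of hyperplanes in $\R^n$, $n\ge2$, with intersection $\{0\}$. An $\OO$-halfspace is a closed set that meets every line determined by $\OO$ in the empty set, a ray or the whole line. We prove that all nonempty $\OO$-halfspaces are contractible if and only if $\OO$ is not a direct sum. For the coordinate hyperplanes, dimension three is a threshold. Nonempty ortho-halfspaces in $\R^3$ have exactly six homotopy types. For $n\ge4$, the suspension of every nonempty closed polyhedron in $\R^{n-3}$ occurs, and every finite connected complex occurs when $n$ is large enough. For fixed $n\ge3$, the largest total Betti number on a grid of size $N$ has order $N^{n-3}$. We also construct ortho-convex arcs in $\R^4$ that can be separated by an ortho-halfspace, but only by one whose first Betti number exceeds a prescribed bound.
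\end{abstract}

\section{Introduction}

Separation and representation theorems are useful in convex geometry because they reduce general convex sets to halfspaces, which are very simple objects. The same plan has been followed for orthogonal convexity (ortho-convexity for short), where a set is only required to meet each axis-aligned line in a connected set~\cite{MP,OSW}, and for the more general restricted-orientation convexity~\cite{FW04,RW}.

In the plane the plan succeeds. Rawlins and Wood~\cite{RW} and Dulliev~\cite{Dul} separated connected ortho-convex sets by monotone curves. An and Le~\cite{AL} showed that a staircase line separates any two disjoint compact, path-connected, ortho-convex sets. They also represented closed, path-connected, ortho-convex sets as intersections of staircase-halfplanes, and asked what remains of the planar theory in $\R^n$.

The halfspaces available in $\R^n$ are those of Fink and Wood~\cite{FW98,FW04}. An \emph{ortho-halfspace} is a closed set that meets every axis-aligned line in the empty set, a ray or the whole line. An \emph{$\OO$-halfspace} is defined in the same way from an arbitrary orientation set $\OO$. Fink and Wood found that these sets may be disconnected, and proved that they have at most $2^{n-1}$ components.

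Further topological information is known for special or related classes. If a polynomial $f$ is affine in each variable, then $\{f\ge0\}$ is an ortho-halfspace. Its Betti numbers are bounded in terms of $n$ by Milnor's theorem~\cite{Mil}; see also Basu and Perrucci~\cite{BP}, and Chernyaev's list of the trilinear cases in a cube~\cite{Che}. Closed sets in which any two points are joined by a coordinatewise monotone path are contractible~\cite{BSS}, and semi-monotone sets are cells~\cite{BGV}. We know of no earlier result on the higher homology of general $\OO$-halfspaces. So one should ask, ``how much does an $\OO$-halfspace resemble a halfspace?''

In this paper, we first determine the orientation sets for which every nonempty $\OO$-halfspace is contractible. For $n\ge2$ they are exactly the irreducible ones (Theorem~\ref{thm:irr}). Thus disconnected halfspaces, and all other nontrivial homotopy types, require $\OO$ to be a direct sum. They disappear, for instance, as soon as $x_1+\dots+x_n=0$ is added to the coordinate hyperplanes.

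We then treat the orthogonal case. A nonempty ortho-halfspace in $\R^3$ has one of six homotopy types, with no regularity assumption (Theorem~\ref{thm:three}). From dimension four on, the bound of Fink and Wood has no analogue for the first Betti number. Arbitrary suspensions occur, and in high enough dimension so does every finite connected complex (Theorem~\ref{thm:wild}). Together these results give the exact order $N^{n-3}$ of the largest total Betti number on a grid of size $N$ (Theorem~\ref{thm:grid}). Finally, complicated halfspaces cannot be avoided in separation, even when the sets to be separated are two ortho-convex arcs in $\R^4$ (Theorem~\ref{thm:arcs}).

\section{Preliminary}

We write $B(x,R)$ for the closed Euclidean ball. A \emph{box} is a product of nondegenerate compact intervals. A \emph{closed polyhedron} is a locally finite union of convex polytopes. Inequalities between vectors are read coordinatewise, and Betti numbers $b_k$ are taken over $\mathbb Q$.

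\begin{definition}[\cite{FW98,FW04}]
An \emph{orientation set} in $\R^n$, $n\ge2$, is a set $\OO$ of linear hyperplanes. We always assume that their intersection is $\{0\}$. An \emph{$\OO$-line} is a translate of a one-dimensional intersection of members of $\OO$, and an \emph{$\OO$-direction} is a unit vector parallel to such a line. An \emph{$\OO$-halfspace} is a closed set whose intersection with each $\OO$-line is empty, a ray or the whole line. When $\OO$ consists of the coordinate hyperplanes, we say \emph{ortho-halfspace}.
\end{definition}

We use the following consequence constantly. Suppose that $p\in X$ and $q\notin X$ lie on an $\OO$-line. Then the half-line from $p$ pointing away from $q$ lies in $X$, and the half-line from $q$ pointing away from $p$ misses $X$.

\begin{definition}
The set $\OO$ is \emph{reducible}, or a \emph{direct sum}, if $\R^n=V_1\oplus V_2$ with $V_1,V_2\neq\{0\}$ and every member of $\OO$ contains $V_1$ or $V_2$. Otherwise it is \emph{irreducible}.
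\end{definition}

Choose a defining linear functional for each hyperplane. A finite $\OO$ is irreducible exactly when these functionals form a connected matroid.

A set $K$ is \emph{contractible in} $U\supset K$ if the inclusion is null-homotopic. We need the following standard facts about absolute neighbourhood retracts (ANRs)~\cite{Hu} and shape~\cite{MS,Sher}.

\begin{itemize}
\item[(T1)] A null-homotopic map from a closed subset of a metric space to an open set $U\subset\R^n$ extends over the whole space. A compact set that is contractible in $U$ has an open neighbourhood that is contractible in $U$.
\item[(T2)] A closed subset of $\R^n$ that is locally $k$-connected for all $k$ is an ANR, and hence a retract of a neighbourhood. ANRs have the homotopy types of CW complexes.
\item[(T3)] A continuous surjection between finite-dimensional compacta whose fibres are points or segments is a shape equivalence. A plane continuum with $k<\infty$ bounded complementary components has the shape of a wedge of $k$ circles. A compactum in $\R^n$ with the shape of a point is contractible in each of its neighbourhoods. Compact ANRs of the same shape are homotopy equivalent.
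\end{itemize}

The next lemma is a familiar argument from the theory of cell-like maps; compare~\cite{Dav}.

\begin{lemma}\label{lem:anr}
Let $Z\subset\R^n$ be closed. Suppose that for all $z\in Z$ and $\varepsilon>0$ there is $\delta>0$ such that $Z\cap B(z,\delta)$ is contractible in every open set containing $Z\cap B(z,\varepsilon)$. Then $Z$ is an ANR.
\end{lemma}

\begin{proof}
We show by induction on $k\ge0$ that small $k$-spheres in $Z$ bound small discs in $Z$. By compactness, the hypothesis and the statements for smaller $k$ hold uniformly on bounded parts of $Z$. Work in such a part, put $\varepsilon_i=2^{-i}\varepsilon$, and let $\delta_i\le\varepsilon_i$ correspond to $\varepsilon_i$ in the hypothesis.

Let $f:S^k\to Z\cap B(z,\delta_0)$. Extend $f$ over the disc with values in a very small neighbourhood of $Z\cap B(z,\varepsilon_0)$, and triangulate the disc finely. Move the images of the vertices to nearest points of $Z$. By the induction hypothesis we can redefine the map on the $k$-skeleton so that it takes values in $Z$ and still equals $f$ on $S^k$. If the neighbourhood and the mesh are small enough, this moves the map by less than $\varepsilon_0$, and the boundary of each $(k+1)$-simplex has image of diameter less than $\delta_1$.

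Repeat the construction in each of these simplices with $\varepsilon_1$, and so on. The $i$-th extension has image within $\varepsilon_i$ of $Z$ and differs from the next one by $O(\varepsilon_i)$. The uniform limit is an extension of $f$ with values in $Z\cap B(z,O(\varepsilon))$. Now apply (T2).
\end{proof}

\section{Contractibility of Halfspaces for Irreducible Orientation Sets}

In this section we argue by induction on the dimension, slicing by hyperplanes of $\OO$. We first pass to a subset of $\OO$ for which every such slice is again irreducible.

\begin{lemma}\label{lem:matroid}
Every irreducible orientation set in $\R^n$ contains a finite irreducible orientation set $\OO$ whose set $E$ of defining functionals has the following properties.
\begin{itemize}
\item[(a)] If $n\ge3$ and $h\in E$, the traces of the other hyperplanes on $\ker h$ form an irreducible orientation set in $\ker h$.
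\item[(b)] For distinct $g,h\in E$ there is an $\OO$-direction $u$ with $g(u)h(u)\ne0$.
\item[(c)] However the signs of the functionals are chosen, there are an $\OO$-direction $w$ and $g,g'\in E$ with $g(w)>0>g'(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a basis among the functionals. Join two basis elements if both occur in the expansion of some other functional. The orientation set is irreducible exactly when this graph is connected, so it has a finite irreducible subset with intersection $\{0\}$. Let $\OO$ be a minimal such subset.

Tutte's theorem~\cite{Tut} states that, for each element of a connected matroid, either its deletion or its contraction is connected. Deleting $h$ does not lower the rank, since the matroid is connected. By minimality the deletion is disconnected. So the contraction is connected, which is (a).

Any two elements of a connected matroid lie in a common cocircuit~\cite[Chapter~4]{Oxl}. A cocircuit of $E$ is the set of functionals that do not vanish on some $\OO$-direction. This gives (b).

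For (c), take a basis $g_1,\dots,g_n\in E$ with dual basis $w_1,\dots,w_n$. Each $w_i$ spans an $\OO$-line. By irreducibility, some $f\in E$ is nonzero on two vectors $w_i,w_j$. If $f$ is negative on one of them, take that one. Otherwise take $f(w_j)w_i-f(w_i)w_j$. This vector spans an $\OO$-line, and $g_i,g_j$ have opposite signs on it.
\end{proof}

Say that a closed set $X$ has \emph{property $(P_c)$}, where $c\ge1$, if every nonempty set $X\cap B(x,R)$ is contractible in every open set containing $X\cap B(x,cR)$. For a subset of a hyperplane it suffices to check this within the hyperplane. Indeed, the section of $B(x,R)$ is a ball whose $c$-fold enlargement lies in $B(x,cR)$.

\begin{lemma}\label{lem:levels}
Let $\OO$ and $E$ be as in Lemma~\ref{lem:matroid}. Let $X$ be an $\OO$-halfspace such that all slices $X\cap\{g=s\}$, $g\in E$, have $(P_c)$. There is $C=C(\OO,c)\ge1$ with the following property. If $h\in E$, $p,q\in X\cap B(x,R)$ and $h(q)<t<h(p)$, then $X\cap B(x,CR)$ meets $\{h=t\}$.
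\end{lemma}

\begin{proof}
Normalize $x=0$ and $R=1$. Suppose that $X\cap B(0,C)$ misses $\{h=t\}$, with $C$ large. Call an $\OO$-direction $u$ \emph{upward} if $h(u)>0$. There are finitely many directions, so for each upward $u$ the line $p+\R u$ meets $\{h=t\}$ inside $B(0,C)$. Hence the half-line from $p$ in direction $u$ lies in $X$.

\smallskip\noindent
\textbf{Claim.} There are $g\in E\setminus\{h\}$ and $p'\in X$ with $h(p')>t$, $g(p')=g(q)$ and $\|p'\|\le C_1$, where $C_1\ge1$ depends only on $\OO$.

\smallskip
If some $g\ne h$ takes both signs on the upward directions, we reach the value $g(q)$ by moving from $p$ along one of them. Otherwise choose the signs so that every $g\neq h$ is nonnegative on all upward directions. By Lemma~\ref{lem:matroid}(b), each $g$ is positive on one of them. If $g(p)\le g(q)$ for some $g\neq h$, we move along that direction.

It remains to consider the case that $g(p)>g(q)$ for all $g\ne h$. Take $w,g,g'$ from Lemma~\ref{lem:matroid}(c). Neither $w$ nor $-w$ is upward, so $h(w)=0$ and $g,g'\neq h$. One of the two half-lines from $p$ in the directions $\pm w$ lies in $X$. Along it, $g$ or $g'$ decreases to its value at $q$. In every case the distance travelled is bounded in terms of $\OO$, and the claim follows.

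\smallskip
Let $C\ge cC_1$. The open set $\{h\ne t\}$ contains $X\cap\{g=g(q)\}\cap B(0,cC_1)$. By $(P_c)$ it contains a path from $p'$ to $q$. This is impossible, because $h(q)<t<h(p')$.
\end{proof}

\begin{lemma}\label{lem:Pc}
If $\OO$ is irreducible, there is $c=c(\OO)$ such that every $\OO$-halfspace has $(P_c)$.
\end{lemma}

\begin{proof}
Passing to a subset of $\OO$ only enlarges the class of halfspaces, so let $\OO$ be as in Lemma~\ref{lem:matroid}. Let $X$ be an $\OO$-halfspace. All slices $X\cap\{g=s\}$, $g\in E$, have $(P_c)$ for some $c$ depending only on $\OO$. For $n=2$ this holds because they are intervals. For $n\ge3$ it follows by induction from Lemma~\ref{lem:matroid}(a).

Fix $h\in E$ and put $X_t=X\cap\{h=t\}$. Let $K=X\cap B(x,R)$ be nonempty, and let $J$ be the convex hull of $h(K)$. With $C$ from Lemma~\ref{lem:levels}, put
\[
B_1=B(x,CR),\qquad B_2=B(x,cCR),\qquad B_3=B(x,c^2CR).
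\]
Then $X_t\cap B_1\ne\emptyset$ for all $t\in J$. Let $U$ be an open set containing $X\cap B_3$. We shall extend the inclusion of $X\cap B_1\cap h^{-1}(J)$ to a map from the convex set $B_1\cap h^{-1}(J)$ to $U$. This shows that $K$ is contractible in $U$, so that $X$ has $(P_{c^2C})$.

For each $t\in J$, the set $X_t\cap B_2$ is contractible in $U$. By (T1) so is an open neighbourhood of it. By compactness, this neighbourhood contains $X_s\cap B_2$ for all $s$ near $t$. Hence there are a partition $t_0\le\dots\le t_m$ of $J$ and open sets $W_1,\dots,W_m$, each contractible in $U$, such that
\[
X\cap B_2\cap\{t_{i-1}\le h\le t_i\}\subset W_i .
\]
Put $W_0=W_1$ and $W_{m+1}=W_m$.

The open set $W_i\cap W_{i+1}$ contains $X_{t_i}\cap B_2$, so the nonempty set $X_{t_i}\cap B_1$ is contractible in it. By (T1), its inclusion extends to a map from the disc $B_1\cap\{h=t_i\}$ to $W_i\cap W_{i+1}$. In the slab $B_1\cap\{t_{i-1}\le h\le t_i\}$, our map is now defined on the two end discs and on the points of $X$. It takes values in $W_i$, so it is null-homotopic in $U$. By (T1) it extends over the slab. The extensions agree on the discs, and the proof is complete.
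\end{proof}

\begin{theorem}\label{thm:irr}
Let $\OO$ be a finite or infinite set of linear hyperplanes in $\R^n$, $n\ge2$, with intersection $\{0\}$. The following conditions are equivalent.
\begin{itemize}
\item[(a)] $\OO$ is irreducible.
\item[(b)] Every nonempty $\OO$-halfspace is a contractible ANR, and hence a retract of $\R^n$.
\item[(c)] Every nonempty $\OO$-halfspace is connected.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). By Lemmas~\ref{lem:Pc} and~\ref{lem:anr}, a nonempty $\OO$-halfspace $X$ is an ANR. So it is a retract of an open set $U$. By $(P_c)$, every sphere in $X$ is null-homotopic in $U$, and therefore in $X$. Thus $X$ is contractible by (T2).

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Suppose that $\OO$ is reducible, with $\R^n=V_1\oplus V_2$. Every intersection of its members is the sum of a subspace of $V_1$ and a subspace of $V_2$. So every $\OO$-line is parallel to $V_1$ or to $V_2$. Take nonzero functionals $f_i$ on $V_i$. The function $f_1(x_1)f_2(x_2)$ is affine on every $\OO$-line, so $\{f_1(x_1)f_2(x_2)\ge1\}$ is a disconnected $\OO$-halfspace.
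\end{proof}

The slices of an $\OO$-halfspace need not be connected, even when $\OO$ is irreducible. This is why we passed to a minimal subset of $\OO$.

\begin{example}
Let $\OO$ be given by the functionals $x,y,z,x-y,x-z$ on $\R^3$. It is irreducible. Its lines are parallel to the axes and to $(1,1,0)$, $(1,0,1)$, $(1,1,1)$. The function $3x-\tanh y\tanh z$ is monotone on all of them, so $\{3x\ge\tanh y\tanh z\}$ is an $\OO$-halfspace. Its slice at $x=-1/6$ has two components.
\end{example}

\section{Homotopy Types of Ortho-Halfspaces in $\R^3$}

Throughout this section $X$ is an ortho-halfspace in $\R^3$ and $Q$ is a box. An axis-aligned segment that meets $X$ has an endpoint in $X$. Hence each point of $X\cap Q$ is joined in $X\cap Q$ to a vertex of $Q$, and a point on a face is joined to a vertex of that face. Adjacent vertices that belong to $X$ lie in the same component. In particular, $X\cap Q$ has at most four components, which is the bound of Fink and Wood.

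Write $Q=[0,1]\times F$ with $F$ a rectangle, and let $\pi:Q\to F$ be the projection. Put $Z_t=\{a\in F:(t,a)\in X\}$, so that $\pi(X\cap Q)=Z_0\cup Z_1$. We call the points of $Z_0\cap Z_1$ \emph{full}; they belong to every $Z_t$. A \emph{hole} is a bounded component of $\R^2\setminus(Z_0\cup Z_1)$. We use compass directions in the plane of $F$.

\begin{lemma}\label{lem:hole}
There is at most one hole. If there is one, its boundary contains a full point.
\end{lemma}

\begin{proof}
The set $F\setminus(Z_0\cup Z_1)$ is an intersection of two ortho-convex sets. Hence distinct holes have disjoint projections on each axis. Let $G$ be a hole and $p\in G$.

\smallskip\noindent
\textbf{Claim 1.} The boundary of $G$ contains full points in two opposite open quadrants at $p$.

\smallskip
Each of the four axis-aligned half-lines from $p$ meets $Z_0\cup Z_1$. Neither $Z_0$ nor $Z_1$ meets two opposite ones. After reflections, the western and southern half-lines meet $Z_0$ but not $Z_1$, and the other two meet $Z_1$ but not $Z_0$.

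In the closed north-west quadrant at $p$, the set $\partial G$ separates $p$ from the distant points. By the Phragm\'en--Brouwer property, so does one component of the part of $\partial G$ in this quadrant. That component meets both bounding half-lines and is covered by the closed sets $Z_0,Z_1$. It therefore contains a full point $q$, which must lie in the open quadrant. In the same way, $\partial G$ contains a full point $q'$ in the open south-east quadrant.

\smallskip
Consider the values $t\in[0,1]$ for which $Z_t$ meets the western half-line, and those for which it meets the eastern one. They form two disjoint nonempty closed sets. So we can fix $t$ such that $Z_t$ misses the horizontal line $\ell$ through $p$.

\smallskip\noindent
\textbf{Claim 2.} Every full point north of $\ell$ has smaller abscissa than every full point south of $\ell$.

\smallskip
A point of $Z_t$ north of $\ell$ is joined vertically in $Z_t$ to the top side of $F$. A point of $Z_t$ south of $\ell$ is joined in this way to the bottom side. The abscissae of the points of $Z_t$ on these two sides form two intervals. They are disjoint, since otherwise $Z_t$ would contain a vertical segment crossing $\ell$. The points $q,q'$ show which interval lies to the west, and the claim follows.

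\smallskip
Suppose that $G'$ is another hole. By Claim~1 its boundary contains a full point. If $G'$ lies north-east of $G$, this point and $q'$ contradict Claim~2. If $G'$ lies south-west of $G$, this point and $q$ do so. Thus $G'$ lies north-west or south-east of $G$.

Choose $p'\in G'$. If Claim~1 gave the north-east and south-west quadrants at $p'$, the reflected argument would put $G$ north-east or south-west of $G'$. So it gives the north-west and south-east quadrants, as for $G$. Exchanging the two holes if necessary, we may assume that $G'$ lies north-west of $G$.

Let $r\in\partial G'$ be a full point south-east of $p'$. It lies north of $\ell$, so its abscissa is smaller than that of $q'$. The point with the abscissa of $q'$ and the ordinate of $r$ is not in $Z_t$, because $\ell$ separates it from $q'$. Hence $Z_t$ contains the segment from $r$ to the western side of $F$. It then contains all points of $F$ vertically above this segment. One of them is $p'$, a contradiction.
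\end{proof}

The fibres of $\pi$ on $X\cap Q$ are points or segments. By (T3) and Alexander duality, the integral \v Cech cohomology group $\check H^1(X\cap Q)$ is $\mathbb Z$ if there is a hole and $0$ otherwise. Moreover, each component of $X\cap Q$ has the shape of a point or of a circle, and at most one has the shape of a circle.

\begin{lemma}\label{lem:onto}
If $Q'\subset Q$ are boxes, the restriction $\check H^1(X\cap Q)\to\check H^1(X\cap Q')$ is onto. The sets $X\cap Q$ and $X$ are ANRs.
\end{lemma}

\begin{proof}
It suffices to prove the first statement when $Q'$ is cut off from $Q$ along a rectangle $S$. Each point of $S\setminus X$ is joined to the boundary of $S$ by a segment missing $X$. So $X\cap S$ does not separate its plane, and $\check H^1(X\cap S)=0$. Surjectivity follows from the Mayer--Vietoris sequence.

Let $z\in X\cap Q$, and let $Q'$ shrink to $z$ through boxes that are neighbourhoods of $z$ in $Q$. By continuity of \v Cech cohomology, a generator of the cyclic group $\check H^1(X\cap Q)$ restricts to zero for small $Q'$. For such $Q'$ we get $\check H^1(X\cap Q')=0$. The component of $z$ in $X\cap Q'$ then has the shape of a point. It is a neighbourhood of $z$ in $X\cap Q$, since there are at most four components. By (T3), Lemma~\ref{lem:anr} applies to $X\cap Q$. Taking $z$ in the interior of $Q$ shows that it applies to $X$ as well.
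\end{proof}

\begin{theorem}\label{thm:three}
A nonempty ortho-halfspace in $\R^3$ is homotopy equivalent to a set of one, two, three or four points, to a circle, or to the disjoint union of a circle and a point. All six types occur.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:onto} and (T3), the components of $X\cap Q$ are contractible, except possibly for one component $M$ with the homotopy type of a circle.

Suppose that $M$ exists. The projections of the other components miss $\pi(M)$ and contain corners of $F$. Hence the bounded complementary component of $\pi(M)$ is a hole. By Lemma~\ref{lem:hole}, $M$ contains a segment joining two opposite faces of $Q$. This holds for each of the three axes, so $M$ contains a vertex of every face.

Two further components would contain nonadjacent vertices $v,v'$, and the vertices in $M$ would be at graph distance at least two from both. If $v,v'$ are antipodal, there is no such vertex. Otherwise there are exactly two, and they lie on a common face, so they miss the opposite face. Thus there is at most one component besides $M$.

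Now exhaust $\R^3$ by boxes $Q_j$. A component of the ANR $X$ is an increasing union of components $M_j$ of $X\cap Q_j$, and each of its compact subsets lies in some $M_j$. If all $M_j$ are contractible, so is their union. If some $M_j$ has the type of a circle, Lemma~\ref{lem:onto} shows that all later ones do, and that the inclusions between them have degree $\pm1$. The union then has the type of a circle. The bounds on the number of components and of circles pass from the sets $X\cap Q_j$ to $X$. The last assertion is proved in Example~\ref{ex:six}.
\end{proof}

\begin{example}\label{ex:six}
No axis-aligned line meets two of the four orthants $\{\sigma_ix_i\ge1,\ i=1,2,3\}$ with $\sigma_i=\pm1$ and $\sigma_1\sigma_2\sigma_3=1$. Unions of them give the first four types.

The form $xy+yz+zx$ has one positive and two negative squares. So the ortho-halfspace $\{xy+yz+zx\le-1\}$ has the type of a circle.

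Finally, let $X=\{xyz+3\le x+y+z\}$. Its projection to the $(y,z)$-plane omits exactly the set $\{yz=1,\ y+z<3\}$. This consists of one branch of the hyperbola and a bounded arc of the other. Thus $X$ is disconnected. Take a loop closely surrounding the closure of the arc. It has local lifts to $X$, and these can be patched together because the fibres are convex. The resulting loop is homologically nontrivial in $X$. So $X$ has the sixth type.
\end{example}

\section{Ortho-Halfspaces in Dimension Four and Higher}

Our constructions use a classical sign property of the moment curve. For $d\ge1$, consider the $d$-dimensional space
\[
L_d=\Big\{x\in\R^{d+3}:\ \sum_i x_i=\sum_i i\,x_i=\sum_i i^2x_i=0\Big\}.
\]
Every nonzero $x\in L_d$ has at least two negative coordinates. Indeed, if $x_i\ge0$ for all $i\ne j$, then $\sum_i(i-j)^2x_i=0$ gives $x_i=0$ for $i\ne j$, and then $x_j=0$.

Let $Z_1,\dots,Z_r\subset L_d$ be nonempty closed polyhedra, and let $\sigma^1,\dots,\sigma^r\in\{\pm1\}^b$ be distinct. We write points of $\R^{(d+3)b}$ in blocks, $y=(y_1,\dots,y_b)$ with $y_l\in\R^{d+3}$. Put $\iota(z)=(z,\dots,z)$ and
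\[
O_j=\{y:\sigma^j_l\,y_l\ge0\text{ for all }l\},\qquad U_j=\iota(Z_j)+O_j,\qquad X=U_1\cup\dots\cup U_r .
\]

\begin{lemma}\label{lem:construct}
The set $X$ is an ortho-halfspace, and each $U_j$ is a contractible closed polyhedron. If $S\subset\{1,\dots,r\}$ and $|S|\ge2$, then $\bigcap_{j\in S}U_j$ deformation retracts onto $\iota(\bigcap_{j\in S}Z_j)$.
\end{lemma}

\begin{proof}
Call $z\in Z_j$ a \emph{witness} for $y\in U_j$ if $y-\iota(z)\in O_j$. The coordinates of $z$ sum to zero, so the witnesses for a bounded set of points form a bounded set. Hence $U_j$ is a closed polyhedron. It is a nonempty proper subset of the space and satisfies $U_j+O_j=U_j$. It is therefore the epigraph of a Lipschitz function in the direction of the diagonal of $O_j$, and so it is contractible.

Let $\ell$ be an axis-aligned line whose direction belongs to block $l$. It meets each $U_j$ in the empty set or in a ray with orientation $\sigma^j_l$. If all these rays have the same orientation, $X\cap\ell$ is empty or a ray.

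Otherwise $\ell$ meets some $U_j$ with $\sigma^j_l=1$ and some $U_k$ with $\sigma^k_l=-1$. Let $z,z'$ be witnesses for points of these intersections. Then $z\le z'$ in all coordinates except possibly one. Since $z'-z\in L_d$, we get $z=z'$. The half of $\ell$ on which the varying coordinate is at least that of $z$ lies in $U_j$, and the other half lies in $U_k$. Hence $\ell\subset X$.

Finally, let $y\in U_j\cap U_k$ with $j\ne k$, and let $z,z'$ be its witnesses. Choose a block $l$ in which $\sigma^j$ and $\sigma^k$ differ, say $\sigma^j_l=1$. Then $z\le y_l\le z'$, so $z=y_l=z'$. It follows that $(z,v)\mapsto\iota(z)+v$ is a homeomorphism from $\bigcap_{j\in S}Z_j\times\bigcap_{j\in S}O_j$ onto $\bigcap_{j\in S}U_j$. The second factor is a convex cone, which we contract to the origin.
\end{proof}

\begin{theorem}\label{thm:wild}
\begin{itemize}
\item[(a)] Let $n\ge4$. For every nonempty closed polyhedron $A\subset\R^{n-3}$, some ortho-halfspace in $\R^n$ is homotopy equivalent to the suspension of $A$. In particular, there is a connected ortho-halfspace in $\R^4$ with $b_1=\infty$.
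\item[(b)] Every finite connected simplicial complex of dimension $k\ge1$ is homotopy equivalent to an ortho-halfspace in $\R^n$, where $n=(2k+4)\lceil\log_2(k+1)\rceil$. In particular, every finitely presented group is the fundamental group of an ortho-halfspace in $\R^{16}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Identify $\R^{n-3}$ with $L_{n-3}$, and take $b=1$, $r=2$ and $Z_1=Z_2=A$. Then
\begin{equation}\label{eq:susp}
X=(A+\R^n_+)\cup(A-\R^n_+)
\end{equation}
is the union of two contractible polyhedra with intersection $A$. So it has the homotopy type of the suspension of $A$. For the last assertion take $A=\mathbb Z\subset\R$.

(b) Embed the complex $Z$ linearly in $L_{2k+1}$. We use the classical cover of $Z$ by $k+1$ contractible subpolyhedra; compare~\cite{Fox}. In the second barycentric subdivision, the closed stars of the barycentres of the $j$-simplices of $Z$ are pairwise disjoint. For $j=0,\dots,k$ together, these stars cover $Z$.

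For fixed $j$, collapse each of the stars to a point and choose a spanning tree of the resulting $1$-skeleton. The stars and the edges of this tree form a contractible subcomplex $Z_{j+1}$.

Apply Lemma~\ref{lem:construct} with $r=k+1$ and $b=\lceil\log_2r\rceil$. For every nonempty $S$, the map $\iota:\bigcap_{j\in S}Z_j\to\bigcap_{j\in S}U_j$ is a homotopy equivalence; for $|S|=1$ both sides are contractible. By the gluing lemma for covers by subcomplexes~\cite[Section~4.G]{Hat}, $\iota:Z\to X$ is a homotopy equivalence. The statement on groups is the case $k=2$.
\end{proof}

Theorems~\ref{thm:three} and~\ref{thm:wild} also match quantitatively. A \emph{grid of size $N$} consists of $N$ hyperplanes perpendicular to each axis. It cuts $\R^n$ into $(N+1)^n$ closed cells, some of them unbounded. Let $\beta_n(N)$ be the largest value of $\sum_kb_k(X)$ over all ortho-halfspaces $X$ that are unions of such cells.

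\begin{theorem}\label{thm:grid}
For every $n\ge3$ there is $c_n>0$ such that, for all $N\ge1$,
\[
c_nN^{n-3}\le\beta_n(N)\le4(2N-1)^{n-3}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:three} gives $1\le\beta_3(N)\le4$. Let $n\ge4$, let $t_1<\dots<t_N$ be the grid values of $x_n$, and put $t_0=-\infty$ and $t_{N+1}=\infty$. The set $X\cap\{t_{i-1}<x_n<t_{i+1}\}$ deformation retracts onto the slice of $X$ at $t_i$. The intersection of two consecutive such sets deformation retracts onto a slice between two grid values. All these slices are ortho-halfspaces on a grid of size $N$ in $\R^{n-1}$. The Mayer--Vietoris sequence gives $\beta_n(N)\le(2N-1)\beta_{n-1}(N)$, and the upper bound follows.

For the lower bound, let $M=\lfloor(N-1)/2\rfloor$ and $A=L_{n-3}\cap\mathbb Z^n\cap[-M,M]^n$. The lattice $L_{n-3}\cap\mathbb Z^n$ has rank $n-3$, so $|A|\ge c_nN^{n-3}$. The set~\eqref{eq:susp} is a union of cells of a grid of size $N$, and it has $b_0=1$ and $b_1=|A|-1$.
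\end{proof}

\section{Separation of Ortho-Convex Arcs in $\R^4$}

One might hope that simple sets, if they can be separated at all, can be separated by a simple halfspace. We show that this is false. The main point is that a sufficiently dense set forces an ortho-halfspace to fill a region, even if no two of its points lie on an axis-aligned line.

\begin{lemma}\label{lem:dense}
For every $n$ there is $M$ with the following property. Let $W\subset\R^n$ be an ortho-halfspace or the complement of one, and divide a cube $Q$ into $M^n$ equal cubes. If $W$ meets all of them, then $W$ contains the centre of $Q$.
\end{lemma}

\begin{proof}
Regard $W$ and its complement as two colours. The colour changes at most once on each axis-aligned line. The colour of a point $p$ occupies at least half of every axis-aligned segment centred at $p$. By induction and Fubini's theorem, it occupies at least a fraction $2^{-n}$ of every cube centred at $p$.

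Call a small cube \emph{mixed} if it contains both colours. Each colour then occupies at least a fraction $3^{-n}$ of the concentric cube with three times the side. Two independent uniform points of this larger cube have different colours with probability at least $9^{-n}$. Pass from one point to the other by changing one coordinate at a time. We find an axis such that at least a fraction $9^{-n}/n$ of the lines parallel to it through the larger cube change colour within that cube.

The larger cubes have bounded overlap, and each line changes colour at most once. Hence there are $O(M^{n-1})$ mixed cubes, with a constant depending only on $n$. If $W$ meets every small cube, its complement occupies a fraction $O(1/M)$ of $Q$. For large $M$ this is less than $2^{-n}$, so the centre belongs to $W$.
\end{proof}

\begin{theorem}\label{thm:arcs}
For every $m\ge1$ there are two disjoint ortho-convex polygonal arcs $A,B\subset\R^4$ such that some ortho-halfspace contains $A$ and misses $B$, and every such ortho-halfspace has $b_1\ge m$.
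\end{theorem}

\begin{proof}
Put $e=(1,1,1,1)$ and $a_j=j(1,1,-1,-1)$ for $0\le j\le m$, and let
\[
X=\bigcup_{j=0}^m\Big(\{x\ge a_j-\tfrac1{10}e\}\cup\{x\le a_j+\tfrac1{10}e\}\Big).
\]
Suppose that an axis-aligned line meets the $j$-th upper orthant and the $k$-th lower one. Then three coordinates of $a_j-a_k$ are at most $1/5$. So $j=k$, and the line lies in $X$. Thus $X$ is an ortho-halfspace.

Let $K$ be the union of the segments joining each $a_j$ to the two points $\pm me$. It lies in the interior of $X$ and crosses the hyperplane $H=\{\sum_ix_i=0\}$ exactly at the points $a_j$. Every point of $X\cap H$ is within distance $\sqrt{12}/10$ of some $a_j$, and consecutive points $a_j$ are at distance $2$. Hence the unit $2$-spheres $S_j\subset H$ centred at $a_j$ miss $X$, and their union $K'$ is connected.

For $1\le j\le m$, let $\gamma_j\subset K$ be the loop through $me$, $a_0$, $-me$, $a_j$. For $1\le k\le m$, its linking number with $S_k$ is $\pm1$ if $k=j$ and $0$ otherwise. Consequently, every set that contains $K$ and misses $K'$ has $b_1\ge m$.

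Choose bounded connected open sets $G\supset K$ and $G'\supset K'$ with $G\subset X$ and $G'\cap X=\emptyset$. For small $\eta>0$, take polygonal paths $A\subset G$ and $B\subset G'$ that are $\eta$-dense in these sets. Perturb the vertices of each path so that no four of them have coplanar images under a projection to a coordinate hyperplane. These projections are then injective on each path. So $A$ and $B$ are arcs, and each meets every axis-aligned line in at most one point. The halfspace $X$ contains $A$ and misses $B$.

Let $X'$ be any ortho-halfspace that contains $A$ and misses $B$. Apply Lemma~\ref{lem:dense} to cubes of a fixed small size centred at the points of $K$ and of $K'$. If $\eta$ is small enough, independently of $X'$, we get $K\subset X'$ and $K'\cap X'=\emptyset$. Hence $b_1(X')\ge m$.
\end{proof}

\section{Concluding Remarks}

We have shown that the nonempty halfspaces of restricted-orientation convexity are all contractible exactly when the orientation set is irreducible. Ortho-halfspaces have finitely many homotopy types in dimension three and infinitely many in every higher dimension.

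Suppose that $\R^n=V_1\oplus\dots\oplus V_r$, with all $V_i\ne\{0\}$, and that each member of $\OO$ contains all summands but one. Choose a nonzero functional on each $V_i$. The preimage of an ortho-halfspace under the resulting map $\R^n\to\R^r$ is an $\OO$-halfspace of the same homotopy type. So $b_1$ is unbounded whenever $\OO$ has at least four summands.

For orientation sets with two or three irreducible summands, not all of dimension one, we have not decided whether the Betti numbers are bounded. We also do not know whether, for irreducible $\OO$, every $\OO$-halfspace other than $\emptyset$ and $\R^n$ is the epigraph of a Lipschitz function in some direction.

\begin{thebibliography}{99}
\small
\bibitem{AL} P.~T.~An, N.~T.~Le, Blaschke and separation theorems for orthogonally convex sets, arXiv:2207.11973 (2022).
\bibitem{BGV} S.~Basu, A.~Gabrielov, N.~Vorobjov, Semi-monotone sets, J. Eur. Math. Soc. 15 (2013), 635--657.
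\bibitem{BP} S.~Basu, D.~Perrucci, Topology of real multi-affine hypersurfaces and a homological stability property, Adv. Math. 420 (2023).
\bibitem{BSS} L.~Buhovsky, E.~Solan, O.~N.~Solan, Monovex sets, arXiv:1609.08844 (2016).
\bibitem{Che} E.~V.~Chernyaev, Marching Cubes 33: construction of topologically correct isosurfaces, Technical Report CERN CN/95-17 (1995).
\bibitem{Dav} R.~J.~Daverman, Decompositions of Manifolds, Academic Press, 1986.
\bibitem{Dul} A.~M.~Dulliev, Properties of connected ortho-convex sets in the plane, Math. Notes 101 (2017), 443--459.
\bibitem{FW98} E.~Fink, D.~Wood, Generalized halfspaces in restricted-orientation convexity, J. Geom. 62 (1998), 99--120.
\bibitem{FW04} E.~Fink, D.~Wood, Restricted-Orientation Convexity, Springer, 2004.
\bibitem{Fox} R.~H.~Fox, On the Lusternik--Schnirelmann category, Ann. of Math. 42 (1941), 333--370.
\bibitem{Hat} A.~Hatcher, Algebraic Topology, Cambridge University Press, 2002.
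\bibitem{Hu} S.-T.~Hu, Theory of Retracts, Wayne State University Press, 1965.
\bibitem{MS} S.~Marde\v si\'c, J.~Segal, Shape Theory, North-Holland, 1982.
\bibitem{MP} J.~Matou\v sek, P.~Plech\'a\v c, On functional separately convex hulls, Discrete Comput. Geom. 19 (1998), 105--130.
\bibitem{Mil} J.~Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. 15 (1964), 275--280.
\bibitem{OSW} T.~Ottmann, E.~Soisalon-Soininen, D.~Wood, On the definition and computation of rectilinear convex hulls, Inform. Sci. 33 (1984), 157--171.
\bibitem{Oxl} J.~Oxley, Matroid Theory, 2nd ed., Oxford University Press, 2011.
\bibitem{RW} G.~J.~E.~Rawlins, D.~Wood, Restricted-oriented convex sets, Inform. Sci. 54 (1991), 263--281.
\bibitem{Sher} R.~B.~Sher, Realizing cell-like maps in Euclidean space, General Topology Appl. 2 (1972), 75--89.
\bibitem{Tut} W.~T.~Tutte, Connectivity in matroids, Canad. J. Math. 18 (1966), 1301--1324.
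\end{thebibliography}

\end{document}
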